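\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{A transport approach to moment bounds for conditional expectations on compact supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ambiguity set of all distributions on a compact set that share their moments up to order $m$ with a reference distribution. We assume that, in Dubiner's polynomial metric, the reference distribution is doubling and its support is linearly connected. This covers the uniform distribution on every convex body, with constants that depend only on the dimension. We prove that the ambiguity set lies in a type-$\infty$ Wasserstein ball of radius $C/m$. Conversely, every distribution in a ball of radius $c/m$ can be reweighted to have exactly the prescribed moments while keeping the probabilities of finitely many given events, where $c$ depends on their number. We obtain multivariate Chebyshev--Markov--Stieltjes inequalities for all Borel events and all $m$, and we determine up to a constant factor how many moments are needed before conditioning on an event becomes informative. For the uniform distribution on a convex body of circumradius $R$ in $\R^n$, the Euclidean radius of the ambiguity set is $O(nR/m)$. For balls and cubes this order is optimal for all $m\geq n$.

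\medskip
\noindent\textit{Keywords:} Conditional expectations, moment problems, type-$\infty$ Wasserstein distance, Chebyshev--Markov--Stieltjes inequalities, distributionally robust optimization with side information
\end{abstract}

\section{Introduction}
Suppose that we know the support of a random vector and its moments up to order $m$, and then learn that an event $\Xi$ has occurred. Van Eekelen \cite{eekelen} showed how to obtain the best possible bounds on the resulting conditional expectations by conic duality, extending inequalities of Mallows and Richter \cite{mallows}. He used these bounds to build a moment-based form of distributionally robust optimization (DRO) with side information. The theory assumes that the probability of $\Xi$ is bounded away from zero over the ambiguity set. In his examples, the bounds become uninformative when the event is too small, in the sense that they return the worst outcome in the event, and adding moments postpones this collapse. He left open when the collapse occurs, and suggested that the question is easier for ambiguity sets defined by a distance.

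We answer the question, up to constant factors, by showing that a moment ambiguity set already behaves like a distance-based one. The distance is the type-$\infty$ Wasserstein distance, which limits how far any part of the mass can move. Let $\cP_m$ contain the distributions on a compact set $\Omega$ that match the moments of $\P_0$ up to order $m$. Let $A^s$ be the $s$-neighborhood of $A$ in a metric determined by $\Omega$. Under a doubling condition and a connectivity condition, one consequence of our results is that
\begin{equation}\label{eq:intro}
\P_0(A^{c/m})\ \leq\ \sup_{\P\in\cP_m}\P(A)\ \leq\ \P_0(A^{C/m})\qquad\text{for all Borel sets $A\subseteq\Omega$ and all $m\geq1$.}
\end{equation}
The event may be irregular, may touch the boundary of $\Omega$, and may depend on $m$. If $\P_0$ is uniform on a convex body, then $c$ and $C$ depend only on the dimension.

In one dimension, the Chebyshev--Markov--Stieltjes inequalities \cite{karlin} locate the quantiles of every member of $\cP_m$ between zeros of an orthogonal polynomial. With the spacing of these zeros for doubling weights \cite{mt2010}, this gives a transport bound of order $1/m$. The argument uses the ordering of the line. In several dimensions, moment bounds for semialgebraic events are usually approached by semidefinite programming \cite{bertsimas,lasserre}, and convergence rates have been studied for a fixed event \cite{schlosser}. Recent work also treats the recovery of univariate distribution functions on a grid \cite{megow} and local limits of polynomial spaces on symmetric convex bodies \cite{huang}.

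Moment sets and Wasserstein balls are two of the main families of ambiguity sets \cite{kuhn}. Nguyen et al.\ \cite{nguyen} showed that type-$\infty$ balls are well suited to conditioning. It is known that matching $m$ moments on a bounded set gives a type-1 distance of order $1/m$, by Jackson's theorem and duality \cite{newman,kong}. This is too weak for conditioning: in dimension $n$, such a budget suffices to empty a ball of radius of order $m^{-1/(n+1)}$. On compact manifolds such as tori and spheres, harmonic analysis gives more. There one has covering bounds for designs \cite{fazekas}, one-sided approximations of indicators whose error decays away from the boundary \cite{colzani}, and smoothing inequalities for Wasserstein distances that include the type-$\infty$ case \cite{graham,borda}. Type-$\infty$ estimates for localized moment functions appear in \cite{depascale}. We are not aware of an earlier transport bound of this kind for power moments on general convex bodies, or of a converse that preserves the probabilities of given events.

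Several of our tools come from approximation theory. The metric is due to Dubiner \cite{dubiner}. For convex bodies, Dai and Prymak \cite{dai} proved a doubling property for a geometric version of it and constructed rapidly decreasing polynomials. Proposition~\ref{prop:convex} and Lemma~\ref{lem:dubiner}(a) adapt these ideas. The passage from boundary estimates to bounded displacement follows Laczkovich \cite{laczkovich}. Obtaining positive cubature weights from oscillation inequalities is a standard method \cite{mt2000,mhaskar}. We add two ingredients. One is a multiscale construction that gives localized approximations as in \cite{colzani}, but needs no convolution structure. The other is an oscillation inequality in which the size of a polynomial is replaced by its distance to an arbitrary finite set of values.

Our contributions are as follows.
\begin{enumerate}
\item Under the doubling and connectivity conditions, we prove that $\cP_m$ lies in a type-$\infty$ ball of radius $C/m$ (Theorem~\ref{thm:outer}). We also prove a converse at radius of order $1/m$ that preserves the probabilities of any fixed number of events (Theorem~\ref{thm:inner}).
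\item Under the same conditions, we derive \eqref{eq:intro} and its analogue for conditional probabilities. We show that the order at which conditioning becomes informative is, up to a constant factor, the reciprocal of the inradius of the event.
\item For densities on convex bodies that are powers of concave functions, we prove a Euclidean transport bound whose dependence on the dimension is optimal for uniform distributions on balls and cubes (Theorem~\ref{thm:euclid}). It gives a regret bound for contextual DRO that does not involve the probability of the side event.
\end{enumerate}

Section~\ref{sec:frame} proves the transport theorems. Section~\ref{sec:bounds} turns them into bounds for conditional expectations, and Section~\ref{sec:dro} treats DRO with side information. Section~\ref{sec:end} discusses limitations and open questions. The proofs of three auxiliary results are in the Appendix.

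\section{A transport framework for moment ambiguity sets}\label{sec:frame}
We state the problem in Section~\ref{sec:problem} and construct the polynomials we need in Section~\ref{sec:tests}. Sections~\ref{sec:outer} and~\ref{sec:inner} prove the two directions of the comparison.

\subsection{Problem statement}\label{sec:problem}
Let $\P_0$ be a probability distribution whose support $\Omega\subset\R^n$ is compact and has at least two points. Let $\Pi_m$ denote the real polynomials of total degree at most $m$. For $m\geq1$, define
\[
\cP_m:=\{\P\text{ a probability distribution on }\Omega:\ \E_\P[p]=\E_{\P_0}[p]\text{ for all }p\in\Pi_m\}.
\]
For a Borel event $\Xi$ and a bounded Borel function $g$, the conditional-bound problem of \cite{eekelen} asks for $v(\cP_m)$, where
\begin{equation}\label{eq:problem}
v(\cP):=\sup\{\E_\P[g(X)\mid X\in\Xi]:\ \P\in\cP,\ \P(\Xi)>0\}.
\end{equation}

We call a polynomial $p$ a \emph{test} if $0\leq p\leq1$ on $\Omega$. We use the following form of Dubiner's metric:
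\[
\rho(x,y):=\sup\Big\{\frac{|p(x)-p(y)|}{\deg p}:\ p\text{ is a test},\ \deg p\geq1\Big\},\qquad x,y\in\Omega.
\]
Thus $\rho\leq1$, and every test satisfies
\begin{equation}\label{eq:bern}
|p(x)-p(y)|\leq(\deg p)\,\rho(x,y).
\end{equation}

Let $d$ be a metric on $\Omega$. Unless stated otherwise, $d=\rho$. We write $B(x,s)$ for the closed ball in $\Omega$, and put
\[
A^s:=\{x\in\Omega:d(x,A)\leq s\},\qquad A^{-s}:=\Omega\setminus(\Omega\setminus A)^s,
\]
with $\emptyset^s=\emptyset$. The type-$\infty$ Wasserstein ball $\cW_s$ consists of the distributions $\P$ on $\Omega$ for which there are random vectors $X\sim\P_0$ and $X'\sim\P$ with $d(X,X')\leq s$ almost surely. We make the following assumptions, with constants $N\geq1$ and $\Lambda\geq1$:
\begin{enumerate}
\item[(A1)] The metric $d$ induces the usual topology on $\Omega$, and $\P_0$ is doubling: $\P_0(B(x,2s))\leq2^N\P_0(B(x,s))$ for all $x\in\Omega$ and $s>0$.
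\item[(A2)] The support is linearly connected: any $x,y\in\Omega$ lie in a connected subset of $B(x,\Lambda d(x,y))$.
\end{enumerate}
Iterating (A1) gives
\begin{equation}\label{eq:growth}
\P_0(B(x,\lambda s))\leq(2\lambda)^N\,\P_0(B(x,s)),\qquad\lambda\geq1.
\end{equation}
It also gives a \emph{packing bound}: $B(x,\lambda s)$ contains at most $(10\lambda)^N$ points with mutual distances greater than $s$. Indeed, the balls of radius $s/2$ around these points are disjoint. By \eqref{eq:growth}, each carries at least the fraction $(10\lambda)^{-N}$ of the mass of $B(x,\lambda s+s/2)$.

Our main example is the following.
\begin{enumerate}
\item[(C)] The set $\Omega$ is a convex body, and $\P_0$ has density $\phi^\alpha$ on $\Omega$, where $\phi\geq0$ is concave and $\alpha\geq0$, up to a normalizing constant.
\end{enumerate}
This includes uniform distributions ($\alpha=0$), as well as Dirichlet distributions and products of beta distributions with parameters at least one. Since $\phi(x+t(y-x))\geq t\phi(y)$, condition (C) implies
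\begin{equation}\label{eq:contract}
\P_0(x+t(S-x))\geq t^{n+\alpha}\,\P_0(S)\qquad\text{for $x\in\Omega$, Borel $S\subseteq\Omega$ and $0<t\leq1$.}
\end{equation}
On a convex body, $\rho$ is comparable to the explicit metric
\[
\rho_0(x,y):=\sup\big\{|\sqrt{\ell(x)}-\sqrt{\ell(y)}|:\ \ell\text{ is an affine test}\big\}.
\]

\begin{proposition}\label{prop:convex}
Suppose that \textnormal{(C)} holds. Then $\frac25\rho_0\leq\rho\leq4\sqrt{n+1}\,\rho_0$. Assumptions \textnormal{(A1)--(A2)} hold for $\rho$ with constants that depend only on $n$ and $\alpha$. They hold for the Euclidean metric with $N=n+\alpha$ and $\Lambda=1$.
\end{proposition}

Multiplying $\P_0$ by a function bounded above and away from zero changes only $N$. Hence every density on a convex body that is bounded above and away from zero also satisfies the assumptions.

\subsection{Polynomial tests}\label{sec:tests}
We say that $d$ has \emph{separation constant} $L$ if the following holds. Whenever $E,F\subseteq\Omega$ satisfy $d(E,F)\geq s>0$, and $k\geq N$ is real, there is a test $p$ with
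\[
\deg p\leq Lk/s,\qquad p\geq1-e^{-k}\text{ on }E,\qquad p\leq e^{-k}\text{ on }F.
\]
If $E$ or $F$ is empty, a constant test does this. The next two lemmas, proved in the Appendix, supply separation constants.

\begin{lemma}\label{lem:dubiner}
Suppose that \textnormal{(A1)} holds for $\rho$, and let $a:=\lceil N\rceil+1$.
\begin{enumerate}
\item[(a)] There is a constant $C_1=C_1(N)\geq1$ such that, for all $x\in\Omega$ and $s>0$, some test $h$ of degree at most $C_1/s$ satisfies $h(x)=1$ and $h(y)\leq(s/\rho(x,y))^a$ for $y\neq x$.
\item[(b)] The metric $\rho$ has a separation constant that depends only on $N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:euclid}
If $\Omega$ lies in a Euclidean ball of radius $R$ and $N\geq n$, then the Euclidean metric has separation constant $240R$.
\end{lemma}

A single separating test may make an error of size $e^{-k}$ on all of $E\cup F$. We need an error that is small compared with the mass of a thin boundary layer. The next lemma achieves this by combining tests at all scales.

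\begin{lemma}\label{lem:multi}
Let $d$ be a bounded metric with separation constant $L$. Let $\emptyset\neq S\subsetneq\Omega$, $r>0$ and $k\geq N$. Put $\delta(x):=d(x,\Omega\setminus S)$ for $x\in S$, and $\delta(x):=d(x,S)$ for $x\notin S$. Then there is a test $p$ of degree at most $8Lk/r$ such that, for all integers $j\geq0$,
\[
|p(x)-\one_S(x)|\leq3e^{-(j+1)k}\qquad\text{whenever }\delta(x)\geq2^jr.
\]
\end{lemma}

\begin{proof}
Let $\epsilon_j:=e^{-(j+1)k}$, $E_j:=\{x\in S:\delta(x)\geq2^jr\}$ and $F_j:=\{x\in\Omega\setminus S:\delta(x)\geq2^jr\}$. Choose tests $u_j$ and $w_j$ of degree at most $L(j+1)k/(2^jr)$ such that
\[
u_j\geq1-\epsilon_j\text{ on }E_j,\quad u_j\leq\epsilon_j\text{ on }\Omega\setminus S,\qquad
w_j\geq1-\epsilon_j\text{ on }F_j,\quad w_j\leq\epsilon_j\text{ on }S.
\]
Set $p_{-1}:=0$ and
\[
p_j:=u_j+(1-u_j)(1-w_j)p_{j-1}.
\]
Each $p_j$ is a test. Let $p:=p_{j_*}$, where $j_*\geq0$ is such that $2^{j_*}r$ exceeds the diameter of $\Omega$. Since $\sum_{j\geq0}(j+1)2^{-j}=4$, its degree is at most $8Lk/r$.

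On $E_j$ we have $1-p_j\leq1-u_j\leq\epsilon_j$, and for $i>j$ we have $1-p_i\leq w_i+1-p_{i-1}\leq\epsilon_i+1-p_{i-1}$. On $F_j$ we have $p_j\leq2\epsilon_j$, and for $i>j$ we have $p_i\leq\epsilon_i+p_{i-1}$. In both cases the final error is at most $\epsilon_j+\sum_{i\geq j}\epsilon_i\leq3\epsilon_j$.
\end{proof}

\subsection{From moments to transport}\label{sec:outer}
We use Strassen's theorem \cite{strassen} in the following form: on a compact metric space, $\P\in\cW_s$ if and only if $\P_0(A)\leq\P(A^s)$ for every closed set $A$.

\begin{proposition}\label{prop:outer}
Suppose that $d$ satisfies \textnormal{(A1)--(A2)} and has separation constant $L$. Then, for all $m\geq1$,
\[
\cP_m\subseteq\cW_{4r},\qquad\text{where}\quad r:=\frac{8LN\log(4000\Lambda)}{m}.
\]
\end{proposition}

\begin{proof}
Let $\P\in\cP_m$ and $k:=N\log(4000\Lambda)$. Then $2^Ne^{-k}\leq1/2000$, and Lemma~\ref{lem:multi} produces a test in $\Pi_m$ at every scale $s\geq r$.

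\emph{Step 1: the mass of a ball.} We claim that
\begin{equation}\label{eq:ball}
\P(B(x,s))\leq16^N\,\P_0(B(x,s)),\qquad x\in\Omega,\ s\geq r.
\end{equation}
If $B(x,2s)=\Omega$, this follows from (A1). Otherwise, apply Lemma~\ref{lem:multi} to $S=B(x,2s)$ at scale $s$. The resulting test satisfies $p\geq1/2$ on $B(x,s)$, and $p\leq3e^{-(j+1)k}$ outside $B(x,2^{j+2}s)$. Therefore
\[
\tfrac12\P(B(x,s))\leq\E_{\P_0}[p]\leq\P_0(B(x,4s))+3\sum_{j\geq0}e^{-(j+1)k}\,\P_0(B(x,2^{j+3}s))\leq2\cdot4^N\,\P_0(B(x,s)),
\]
which gives \eqref{eq:ball}.

\emph{Step 2: the boundary layer.} Let $A$ be closed and nonempty. We must show that $\P_0(A)\leq\P(A^{4r})$, so we may assume that $A^{4r}\neq\Omega$. Put
\[
\Sigma:=\{x\in\Omega:d(x,A)=r\},\qquad G:=\P_0(A^{2r})-\P_0(A).
\]
The set $\Sigma$ is nonempty because $\Omega$ is connected. Choose a maximal family of points $x_i\in\Sigma$ with mutual distances greater than $r$. The balls $B(x_i,r/2)$ are disjoint subsets of $A^{2r}\setminus A$, so
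\begin{equation}\label{eq:layer}
\sum_i\P_0(B(x_i,r/2))\leq G.
\end{equation}

Apply Lemma~\ref{lem:multi} to $S=A^{3r}$ at scale $r$, and let $p$ and $\delta$ be as in that lemma. Put $T:=A^{2r}\cup(\Omega\setminus A^{4r})$. On $T$ we have $\delta\geq r$, and we claim that
\begin{equation}\label{eq:near}
d(x,\Sigma)\leq4\Lambda\,\delta(x),\qquad x\in T.
\end{equation}
If $d(x,A)\leq r$, choose $y\notin S$ with $d(x,y)\leq2\delta(x)$. If $d(x,A)>r$, let $y$ be a nearest point of $A$. Then $d(x,y)\leq2r\leq2\delta(x)$ when $x\in A^{2r}$, and $d(x,y)\leq\delta(x)+3r\leq4\delta(x)$ when $x\notin A^{4r}$. In each case, the connected set that joins $x$ and $y$ by (A2) must meet $\Sigma$. This proves \eqref{eq:near}.

\emph{Step 3: the total error.} Let $T_j:=\{x\in T:2^jr\leq\delta(x)<2^{j+1}r\}$ for $j\geq0$. By \eqref{eq:near} and the maximality of the family $\{x_i\}$, the balls $B(x_i,9\Lambda2^jr)$ cover $T_j$. Hence \eqref{eq:growth}, \eqref{eq:ball} and \eqref{eq:layer} give
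\[
(\P+\P_0)(T_j)\leq(1+16^N)(36\Lambda2^j)^NG\leq(1152\Lambda2^j)^NG.
\]
Since $p$ is a test and $\E_\P[p]=\E_{\P_0}[p]$, we obtain
\begin{align*}
\P_0(A^{2r})-\P(A^{4r})&\leq\int_{A^{2r}}(1-p)\dd\P_0+\int_{\Omega\setminus A^{4r}}p\dd\P\\
&\leq3\sum_{j\geq0}e^{-(j+1)k}(\P+\P_0)(T_j)\leq3G\Big(\frac{1152}{4000}\Big)^N\sum_{j\geq0}2000^{-j}\leq G.
\end{align*}
Thus $\P_0(A)\leq\P(A^{4r})$, and Strassen's theorem completes the proof.
\end{proof}

\begin{theorem}[Moments control displacement]\label{thm:outer}
Suppose that \textnormal{(A1)--(A2)} hold for $\rho$. There is a constant $C=C(N,\Lambda)$ such that
\[
\cP_m\subseteq\cW_{C/m}\qquad\text{for all }m\geq1.
\]
Under \textnormal{(C)}, the constant depends only on $n$ and $\alpha$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:outer} with Lemma~\ref{lem:dubiner}(b) and Proposition~\ref{prop:convex}.
\end{proof}

Some connectivity is necessary. Let $\P_0$ be uniform on two disjoint closed intervals, and let $w$ be the component of the indicator of one of them that is orthogonal to $\Pi_m$ in $L^2(\P_0)$. For small $t>0$, the distribution $(1+tw)\P_0$ lies in $\cP_m$ and gives that interval a different mass. So some mass has to cross the gap, however large $m$ is.

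In the Euclidean metric we can also determine the dependence on the dimension.

\begin{theorem}[Euclidean radius]\label{thm:euclid}
Suppose that \textnormal{(C)} holds, and let $d$ be the Euclidean metric. Let $\Omega$ lie in a ball of radius $R$ and have the volume of a ball of radius $R_0$. Then, for all $m\geq1$,
\[
\frac{nR_0}{e(m+n)}\ \leq\ \inf\{s:\cP_m\subseteq\cW_s\}\ \leq\ \frac{C_0(n+\alpha)R}{m},
\]
where $C_0$ is an absolute constant. For the uniform distribution on a ball or a cube of circumradius $R$, the infimum is within absolute constant factors of $R\min\{1,n/m\}$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:convex} and~\ref{prop:outer} and Lemma~\ref{lem:euclid} give $\cP_m\subseteq\cW_s$ for $s=C_0(n+\alpha)R/m$, with $C_0=64000$.

By Richter's theorem \cite{richter}, some $\P\in\cP_m$ is supported on at most $M:=\dim\Pi_m\leq(e(m+n)/n)^n$ points. If $\P\in\cW_s$, the closed balls of radius $s$ around these points cover $\Omega$. Comparing volumes gives $Ms^n\geq R_0^n$, which is the lower bound. For the last claim, note that $R_0\geq\sqrt{2/(\pi e)}\,R$ for balls and cubes, and that the infimum is at most $2R$.
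\end{proof}

The upper bound does not need a convex support. On the unit sphere in $\R^n$, $n\geq2$, the uniform distribution satisfies (A1)--(A2) for the Euclidean metric with $N=2n$ and $\Lambda=1$. Every weighted spherical design of strength $m$ is therefore within type-$\infty$ distance $O(n/m)$ of the uniform distribution, with an absolute constant.

\subsection{From transport to moments}\label{sec:inner}
No ball $\cW_s$ with $s>0$ is contained in $\cP_m$, because a small displacement already changes the mean. We shall restore the moments by reweighting. The difficulty is to do so without changing the probabilities of the events under study. The following inequality makes this possible. The case $V=\{0\}$ is of the familiar Marcinkiewicz--Zygmund type, and the function $\Theta$ is a variant of Peetre's maximal function.

\begin{lemma}\label{lem:osc}
Suppose that \textnormal{(A1)--(A2)} hold for $\rho$. There is a constant $C_2=C_2(N,\Lambda)\geq1$ with the following property. For all $m\geq1$ and $p\in\Pi_m$, there is a continuous function $\Theta\geq0$ on $\Omega$ such that
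\begin{equation}\label{eq:lip}
|p(y)-p(x)|\leq C_2\,m\rho(x,y)\,\Theta(x)\qquad\text{whenever }m\rho(x,y)\leq1,
\end{equation}
and such that, for every nonempty set $V\subset\R$ with at most $J$ elements,
\begin{equation}\label{eq:values}
\E_{\P_0}[\Theta]\leq C_2J^{N+1}\,\E_{\P_0}[\dist(p,V)].
\end{equation}
\end{lemma}

\begin{proof}
We work with the metric $d:=m\rho$, which satisfies (A1)--(A2) with the same constants. With $a$ and $C_1$ as in Lemma~\ref{lem:dubiner}, define
\[
\Theta(x):=\max_{y\in\Omega}\frac{|p(y)-p(x)|}{(1+d(x,y))^a}.
\]
We may assume that $p$ is not constant on $\Omega$, so that $\Theta>0$. The triangle inequality gives
\begin{equation}\label{eq:slow}
\Theta(z)\leq2(1+d(x,z))^a\,\Theta(x).
\end{equation}

Fix $x$, and take $h$ from Lemma~\ref{lem:dubiner}(a) with $s=1/m$. The polynomial $q:=(p-p(x))h$ has degree at most $(C_1+1)m$, vanishes at $x$, and satisfies $|q|\leq2^a\Theta(x)$ on $\Omega$. Applying \eqref{eq:bern} to the test $\frac12+q/(2^{a+1}\Theta(x))$ gives
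\[
|q(y)|\leq2^{a+1}(C_1+1)\,d(x,y)\,\Theta(x).
\]
If $d(x,y)\leq1/(2C_1)$, then $h(y)\geq1/2$ by \eqref{eq:bern}. In this range, \eqref{eq:lip} thus holds with the constant $C_3:=2^{a+2}(C_1+1)$. For $1/(2C_1)\leq d(x,y)\leq1$, it holds with the same constant by the definition of $\Theta$.

Now put $\psi:=\dist(p,V)$. Let $y$ attain the maximum in $\Theta(x)$, and write $t:=d(x,y)$ and $D:=|p(y)-p(x)|=(1+t)^a\Theta(x)$. By (A2), the values of $p$ on $B(x,\Lambda t)$ include a closed interval of length $D$. Such an interval cannot be covered by $J$ open intervals of length $D/J$. Hence some $z\in B(x,\Lambda t)$ satisfies $\psi(z)\geq D/(2J)$. By \eqref{eq:slow}, we have $\Theta(z)\leq2\Lambda^aD$. The Lipschitz estimate at $z$ then gives
\[
\psi\geq\frac{D}{4J}\quad\text{on }B(z,b),\qquad\text{where }b:=\frac1{8C_3\Lambda^aJ}.
\]
For $w\in B(z,b)$ we also have $1+d(x,w)\leq2\Lambda(1+t)$ and
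\[
\P_0(B(w,1))\leq\P_0(B(z,2))\leq(4/b)^N\,\P_0(B(z,b)).
\]
Restricting the following integral to $B(z,b)$, we conclude that
\[
\int_\Omega\frac{\psi(w)}{(1+d(x,w))^a\,\P_0(B(w,1))}\dd\P_0(w)\ \geq\ \frac{(b/4)^N}{4J(2\Lambda)^a}\,\Theta(x).
\]
Finally, integrate over $x$. Since $a\geq N+1$, a decomposition into dyadic shells gives
\[
\int_\Omega(1+d(x,w))^{-a}\dd\P_0(x)\leq(1+2^{N+1})\,\P_0(B(w,1)).
\]
Fubini's theorem now yields \eqref{eq:values}.
\end{proof}

\begin{theorem}[Restoring the moments]\label{thm:inner}
Suppose that \textnormal{(A1)--(A2)} hold for $\rho$. There is a constant $c=c(N,\Lambda)>0$ with the following property. Let $m\geq1$ and $0<\epsilon<1$, let $A_1,\dots,A_J$ be a Borel partition of $\Omega$, and let
\[
\Q\in\cW_s,\qquad\text{where }s:=\frac{c\,\epsilon}{J^{N+1}m}.
\]
Then there is a Borel function $w$ with $|w|\leq\epsilon$ such that $\P:=(1+w)\Q$ satisfies
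\[
\P\in\cP_m\qquad\text{and}\qquad\P(A_i)=\Q(A_i),\quad i=1,\dots,J.
\]
\end{theorem}

\begin{proof}
Take $c:=1/(2C_2^2)$, and let $X\sim\P_0$ and $X'\sim\Q$ satisfy $\rho(X,X')\leq s$. Fix $p\in\Pi_m$ and real numbers $v_1,\dots,v_J$. Put $\psi:=\dist(p,\{v_1,\dots,v_J\})$ and $I:=\E|p(X')-p(X)|$. Lemma~\ref{lem:osc} gives
\[
I\leq\frac\epsilon2\,\E[\psi(X)]\leq\frac\epsilon2\big(\E[\psi(X')]+I\big),
\]
so $I\leq\epsilon\,\E_\Q[\psi]$. It follows that
\[
\big|\E_{\P_0}[p]-\E_\Q[p]\big|\leq\epsilon\,\Big\|p-\sum_{i=1}^Jv_i\one_{A_i}\Big\|_{L^1(\Q)}.
\]
Hence $p-\sum_iv_i\one_{A_i}\mapsto\E_{\P_0}[p]-\E_\Q[p]$ is a well-defined linear functional of norm at most $\epsilon$ on a subspace of $L^1(\Q)$. By the Hahn--Banach theorem, it is represented by a function $w$ with $|w|\leq\epsilon$. This means that $\E_\Q[(1+w)p]=\E_{\P_0}[p]$ for all $p\in\Pi_m$, and $\E_\Q[w\one_{A_i}]=0$ for all $i$. Since $1+w>0$, the claim follows.
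\end{proof}

\section{Bounds for conditional expectations}\label{sec:bounds}
Throughout this section, (A1)--(A2) hold for $\rho$, the order $m\geq1$ is arbitrary, and $c,C>0$ denote constants that depend only on $N$ and $\Lambda$. We first compare the two versions of problem \eqref{eq:problem}.

\begin{corollary}[Conditional expectations]\label{cor:exp}
Let $\Xi\subseteq\Omega$ be a nonempty Borel set, and let $g$ be a Borel function with values in $[0,1]$. For $0<\epsilon<1$,
\[
v(\cW_{c\epsilon/m})-\epsilon\ \leq\ v(\cP_m)\ \leq\ v(\cW_{C/m}).
\]
If $g$ takes at most $J$ values on $\Xi$, then $v(\cW_s)\leq v(\cP_m)$ for $s=c/(J^{N+1}m)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:outer}. For the first lower bound, apply Theorem~\ref{thm:inner} to the partition $\{\Xi,\Omega\setminus\Xi\}$. The reweighting preserves the probability of $\Xi$, so it changes the conditional expectation by at most $\epsilon$. For the second, also split $\Xi$ into the level sets of $g$. The conditional expectation is then unchanged.
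\end{proof}

For indicator functions, the Wasserstein bounds are explicit.

\begin{corollary}[Multivariate Chebyshev--Markov--Stieltjes inequalities]\label{cor:cms}
Every Borel set $A\subseteq\Omega$ satisfies \eqref{eq:intro} and
\[
\P_0(A^{-C/m})\ \leq\ \inf_{\P\in\cP_m}\P(A)\ \leq\ \P_0(A^{-c/m}).
\]
Moreover, for Borel sets $\emptyset\neq E\subseteq\Xi\subseteq\Omega$,
\[
\Psi(c/m)\ \leq\sup_{\P\in\cP_m,\ \P(\Xi)>0}\P(E\mid\Xi)\ \leq\ \Psi(C/m),\qquad
\Psi(s):=\frac{\P_0(E^s)}{\P_0(E^s)+\P_0((\Xi\setminus E)^{-s})}.
\]
\end{corollary}

\begin{proof}
Let $E\neq\emptyset$ and $F$ be disjoint Borel sets. By Theorem~\ref{thm:outer}, every $\P\in\cP_m$ satisfies
\begin{equation}\label{eq:all}
\P(E)\leq\P_0(E^{C/m}),\qquad\P(F)\geq\P_0(F^{-C/m}).
\end{equation}
For the other direction, let $s>0$ and note that $E^s\subseteq(\Omega\setminus F)^s$. Move each point of $E^s$ into $E$, and each remaining point of $(\Omega\setminus F)^s$ into $\Omega\setminus F$, by a distance of at most $2s$. Leave $F^{-s}$ fixed. This can be done measurably, by choosing the first admissible point in a fixed dense sequence of the target set. The image $\Q$ of $\P_0$ lies in $\cW_{2s}$, and satisfies $\Q(E)\geq\P_0(E^s)$ and $\Q(F)=\P_0(F^{-s})$. Apply Theorem~\ref{thm:inner} with $\epsilon=1/2$ to the partition into $E$, $F$ and the rest. For a small enough $c$, we obtain one $\P\in\cP_m$ with
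\begin{equation}\label{eq:one}
\P(E)\geq\P_0(E^{c/m})>0,\qquad\P(F)=\P_0(F^{-c/m}).
\end{equation}
Taking $F=\emptyset$ in \eqref{eq:all} and \eqref{eq:one} gives \eqref{eq:intro}, and passing to complements gives the bounds on the infimum. Taking $F=\Xi\setminus E$ gives the conditional bounds.
\end{proof}

We can now say when conditioning is informative. For $\emptyset\neq\Xi\subsetneq\Omega$, define the inradius
\[
\iota(\Xi):=\max_{x\in\Omega}\rho(x,\Omega\setminus\Xi).
\]

\begin{corollary}[Informative events]\label{cor:info}
Let $\emptyset\neq\Xi\subsetneq\Omega$ be a Borel set.
\begin{enumerate}
\item[(a)] If $m\,\iota(\Xi)>C$, then $\inf_{\P\in\cP_m}\P(\Xi)>0$.
\item[(b)] If $m\,\iota(\Xi)\leq c$, then $\inf_{\P\in\cP_m}\P(\Xi)=0$. Moreover, every point mass in $\Xi$ is the conditional distribution, given $\Xi$, of some member of $\cP_m$. Hence $v(\cP_m)=\sup_\Xi g$ for every bounded Borel function $g$.
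\end{enumerate}
\end{corollary}

\begin{proof}
The set $\Xi^{-s}$ is open in $\Omega$, and it is nonempty exactly when $\iota(\Xi)>s$. Both statements about the infimum thus follow from Corollary~\ref{cor:cms}. In case (b), let $x\in\Xi$ and use \eqref{eq:one} with $E=\{x\}$ and $F=\Xi\setminus\{x\}$. Since $F^{-c/m}$ is empty, we get $\P(\{x\})>0$ and $\P(F)=0$.
\end{proof}

The conclusion of (a) is the positivity assumption on which the duality theory of \cite{eekelen} rests. Up to a constant factor in $m$, it is decided by the largest ball that fits inside the event.

\section{Distributionally robust optimization with side information}\label{sec:dro}
Given a decision set $\mathcal V$ and a cost function $f$, the moment-based contextual DRO problem is
\begin{equation}\label{eq:dro}
\inf_{\nu\in\mathcal V}\ \sup_{\P\in\cP_m,\ \P(\Xi)>0}\E_\P[f(\nu,X)\mid X\in\Xi].
\end{equation}

\subsection{Convex side information}
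For convex events, Theorem~\ref{thm:euclid} bounds what we lose by knowing only the moments of $\P_0$. The probability of the event does not enter the bound, although it may be exponentially small in $n$.

\begin{corollary}[Regret of contextual DRO]\label{cor:dro}
Suppose that \textnormal{(C)} holds and that $\Omega$ lies in a Euclidean ball of radius $R$. Put $r:=C_0(n+\alpha)R/m$. Let $\Xi\subseteq\R^n$ be a closed convex set that contains a Euclidean ball of radius $b>r$ centered at a point $x_0\in\Omega$. Suppose that $f(\nu,\cdot)$ is $K$-Lipschitz in the Euclidean metric for every $\nu\in\mathcal V$. Then every $\P\in\cP_m$ has $\P(\Xi)>0$, and for all $\nu\in\mathcal V$,
\[
\big|\E_\P[f(\nu,X)\mid X\in\Xi]-\E_{\P_0}[f(\nu,X)\mid X\in\Xi]\big|\ \leq\ \Delta:=Kr\Big(1+\frac{4(n+\alpha)R}{b}\Big).
\]
Every minimizer of \eqref{eq:dro} is within $\Delta$ of optimal for the conditional problem under $\P_0$.
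\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{thm:euclid}, there are $X\sim\P_0$ and $X'\sim\P$ with $\|X-X'\|\leq r$. Put $\Xi_\pm:=x_0+(1\pm r/b)(\Xi-x_0)$ and $H:=\{X\in\Xi_-\}$. The event $H$ has positive probability. By convexity, each of the events $\{X\in\Xi\}$ and $\{X'\in\Xi\}$ contains $H$ and is contained in $\{X\in\Xi_+\}$. By \eqref{eq:contract},
\[
\frac{\P_0(\Xi_-)}{\P_0(\Xi_+)}\geq\theta:=\Big(\frac{b-r}{b+r}\Big)^{n+\alpha}\geq1-\frac{2(n+\alpha)r}{b}.
\]
Hence the law of $X$ given $X\in\Xi$ is a mixture that puts weight $\theta$ on the law of $X$ given $H$. The same holds for $X'$. Given $H$, the two expected costs differ by at most $Kr$. The remaining components contribute at most $2KR(1-\theta)$. This proves the inequality.

Since $\P_0\in\cP_m$, the worst-case cost of every decision lies between its cost under $\P_0$ and that cost plus $\Delta$. The last claim follows.
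\end{proof}

\subsection{Newsvendor example}
Let $X=(D,Z)$ consist of a demand $D\in[0,1]$ and a covariate $Z\in[-1,1]$, and suppose that (C) holds on this rectangle. Before ordering, the newsvendor learns that $Z$ lies in a proper subinterval $[z_1,z_2]$. Put $\beta:=\arcsin z_2-\arcsin z_1$.

The inradius of this event is of order $\beta$. The upper bound follows from Bernstein's inequality \eqref{eq:classical} in the variable $z$. The lower bound follows from Proposition~\ref{prop:convex}, using the affine tests $(1\pm z)/2$. By Corollary~\ref{cor:info}, conditioning therefore becomes informative at an order $m$ proportional to $1/\beta$. A window of width $b$ in the middle of the range needs $m$ of order $1/b$, whereas the tail event $\{Z\geq1-b\}$ needs only $m$ of order $1/\sqrt b$.

When $m\beta$ is small, the newsvendor has to guard against every demand in $[0,1]$, and \eqref{eq:dro} reduces to a robust optimization problem. When $mb\to\infty$ for a window of width $b$, Corollary~\ref{cor:dro} shows that the regret is $O(1/(mb))$.

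\section{Conclusions and outlook}\label{sec:end}
For doubling distributions on linearly connected compact supports, knowing the moments up to order $m$ gives the same bounds on probabilities and conditional probabilities as knowing the distribution up to a displacement of order $1/m$. This determines, up to a constant factor, when moment-based conditioning is informative.

Several questions remain. Our constants are large, and those in the metric $\rho$ grow at least exponentially with $N$. We do not know whether Theorem~\ref{thm:outer} holds on convex bodies with a constant that is polynomial in the dimension. We have also assumed that the moments are exact and that the compact support is known. On an unbounded support a small amount of mass can move arbitrarily far, so a different formulation is needed. Finally, it would be useful to know what replaces the Wasserstein ball when moments are combined with the structural properties considered in \cite{eekelen}, such as unimodality.

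\appendix
\section{Proofs}
We write $T_l$ for the Chebyshev polynomial of degree $l$. We use Bernstein's classical inequality in integrated form: if a univariate polynomial $q$ satisfies $0\leq q\leq1$ on $[-1,1]$, then
\begin{equation}\label{eq:classical}
|q(t)-q(t')|\leq\tfrac12(\deg q)\,|\arcsin t-\arcsin t'|,\qquad t,t'\in[-1,1].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
We start with the lower bound on $\rho$. Let $\ell$ be an affine test with $\ell(x)\neq\ell(y)$, and write $\ell=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Put $\beta:=|\theta(x)-\theta(y)|$ and
\[
\sigma:=\min\{\theta(x)+\theta(y),\ \pi-\theta(x)-\theta(y)\}\in[\beta,\pi/2].
\]
For $l:=\lfloor\pi/(2\sigma)\rfloor$ we have $l\sigma\in[\pi/4,\pi/2]$. The function $\sin^2(l\theta)=(1-T_l(1-2\ell))/2$ is a test of degree $l$. Its values at $x$ and $y$ differ by $\sin(l\sigma)\sin(l\beta)\geq\sqrt2\,l\beta/\pi$. Since $\beta\geq|\sqrt{\ell(x)}-\sqrt{\ell(y)}|$, we obtain $\rho\geq\frac25\rho_0$.

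For the upper bound we use a variant of the inscribed-ellipse method; see \cite{burns}. Let $h:=\rho_0(x,y)>0$ and $\tau:=h\sqrt{n+1}/2$. Since $\rho\leq1$, we may assume that $\tau<1$. Let $o$ be the centroid of $\Omega$, let $z:=(x+y)/2$, and consider the cubic curve
\[
\gamma(t):=(1-t^2)\Big(z+\frac{t}{2\tau}(y-x)\Big)+t^2o,\qquad t\in[-1,1].
\]
Let $\ell$ be affine with $\ell(\Omega)=[0,1]$. Then $\ell(o)\geq1/(n+1)$ by Minkowski's centroid inequality. Also,
\[
|\ell(y)-\ell(x)|\leq h\big(\sqrt{\ell(x)}+\sqrt{\ell(y)}\big)\leq2h\sqrt{\ell(z)}.
\]
Therefore
\[
\ell\Big(z+\frac{t}{2\tau}(y-x)\Big)\geq\ell(z)-\frac{|t|h}{\tau}\sqrt{\ell(z)}\geq-\frac{t^2h^2}{4\tau^2}=-\frac{t^2}{n+1},
\]
and so $\ell(\gamma(t))\geq0$. As $\Omega$ is the intersection of the halfspaces $\{\ell\geq0\}$, the curve lies in $\Omega$. Applying \eqref{eq:classical} along $\gamma$ gives $\rho(\gamma(-\tau),\gamma(\tau))\leq3\arcsin\tau$. Applying it along $(1-t^2)x+t^2o$ gives $\rho(x,\gamma(-\tau))\leq\arcsin\tau$, and likewise $\rho(y,\gamma(\tau))\leq\arcsin\tau$. Hence $\rho(x,y)\leq5\pi\tau/2\leq4\sqrt{n+1}\,h$.

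Affine tests are uniformly Lipschitz, so $\rho$ is continuous and induces the usual topology on the compact set $\Omega$. The function $(u,v)\mapsto(\sqrt u-\sqrt v)^2$ is convex, so $\rho_0(x,\cdot)^2$ is convex and vanishes at $x$. With $\Lambda:=10\sqrt{n+1}$, it follows that
\[
\rho(x,x+t(y-x))\leq\Lambda\sqrt t\,\rho(x,y),\qquad0\leq t\leq1.
\]
This gives (A2). It also shows that the contraction about $x$ with ratio $t=(2\Lambda)^{-2}$ maps $B(x,2s)$ into $B(x,s)$. By \eqref{eq:contract}, (A1) holds with $N=2(n+\alpha)\log_2(2\Lambda)$. The Euclidean statement follows from convexity and from \eqref{eq:contract} with $t=1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dubiner}]
(a) We first show that, for each $y\neq x$, there is a test $q_y$ with
\[
q_y(x)=1,\qquad q_y(y)=0,\qquad\deg q_y\leq11/\rho(x,y).
\]
Choose a nonconstant test $p$ with $D:=|p(x)-p(y)|\geq(\deg p)\rho(x,y)/2$. Put $l:=\lceil\pi/(2D)\rceil$ and $\lambda:=\sin(\pi/(2l))/D\leq1$. Then
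\[
q_y:=\tfrac12\big(1+T_l\big(1-2\lambda^2(p-p(x))^2\big)\big)
\]
is a test with the required values. Its degree is $2l\deg p\leq(\pi+2)(\deg p)/D\leq11/\rho(x,y)$.

For $j\geq0$, consider the shell $\{y:2^js\leq\rho(x,y)<2^{j+1}s\}$. Choose in it a maximal family of points with mutual distances greater than $2^js/22$. By the packing bound, it has at most $440^N$ members. Let $h_j$ be the product of the corresponding tests $q_y$, with $h_j:=1$ if the shell is empty. By \eqref{eq:bern}, each factor $q_y$ is at most $1/2$ on $B(y,2^js/22)$, so $h_j\leq1/2$ on the shell. Only finitely many shells are nonempty, and we put
\[
h:=\prod_{j\geq0}h_j^{\,a(j+1)}.
\]
This test satisfies $h(x)=1$, and $h(y)\leq2^{-a(j+1)}\leq(s/\rho(x,y))^a$ on the $j$th shell. For $\rho(x,y)<s$ the bound is trivial. The degree of $h$ is at most $C_1/s$, with $C_1:=44a\cdot440^N$.

(b) Let $E$ and $F$ be nonempty with $\rho(E,F)\geq s$. Put $M:=2^{a+1}(20C_1)^N$ and $t:=s/(4M)$. Choose a maximal family of points $x_i\in E$ with mutual distances greater than $t/(2C_1)$. Let $u$ be the sum of the tests from (a) with centers $x_i$ and scale $t$. By \eqref{eq:bern}, we have $u\geq1/2$ on $E$.

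Fix $y\in\Omega$. By the packing bound, $B(y,2^jt)$ contains at most $(20C_12^j)^N$ of the points $x_i$. Those in $B(y,t)$ thus contribute at most $M/2$ to $u(y)$. For $j\geq1$, those in $B(y,2^jt)\setminus B(y,2^{j-1}t)$ contribute at most $(20C_12^j)^N2^{-a(j-1)}\leq M2^{-j-1}$. Hence $0\leq u\leq M$ on $\Omega$. For $y\in F$, only indices with $2^jt\geq s$ occur, so $u(y)\leq Mt/s=1/4$.

Let $l:=\lceil32M^2k\rceil$, and define
\[
p:=\sum_{3l/(8M)\leq i\leq l}\binom li\Big(\frac uM\Big)^i\Big(1-\frac uM\Big)^{l-i}.
\]
On $\Omega$ this is a binomial tail probability, so $p$ is a test. The success probability $u/M$ exceeds $3/(8M)$ by at least $1/(8M)$ on $E$, and falls short of it by at least $1/(8M)$ on $F$. By Hoeffding's inequality, both errors are at most $e^{-l/(32M^2)}\leq e^{-k}$. Finally, $\deg p\leq lC_1/t\leq132M^3C_1k/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:euclid}]
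We may assume that $\Omega$ lies in the unit ball and that $E$ and $F$ are nonempty, so that $s\leq2$. Let $k\geq n$, $t:=4\sqrt k$ and $\eta:=e^{-9k/2}$. Since $t\geq\sqrt n+3\sqrt k$, Gaussian concentration shows that a standard normal vector in $\R^n$ has norm greater than $t$ with probability at most $\eta$.

Let $u_0$ be the square root of the centered normal density with covariance $(s/(2t))^2I$. Its unitary Fourier transform is the square root of the centered normal density with covariance $(t/s)^2I$. Let $u$ be the real function obtained by restricting this transform to the ball of radius $t^2/s$. Then $\|u-u_0\|_2^2\leq\eta$, and therefore
\[
1-\eta\leq\int u^2\dd x\leq1,\qquad\int_{\|x\|\geq s/2}u^2\dd x\leq4\eta.
\]
Let $U$ be the open $s/2$-neighborhood of $E$ in $\R^n$, and put $f:=\one_U*u^2$. Then $0\leq f\leq1$, with $f\geq1-5\eta$ on $E$ and $f\leq4\eta$ on $F$.

By Plancherel's theorem, the $i$th derivative of $u$ in a unit direction has $L^2$ norm at most $(t^2/s)^i$. By the Leibniz rule and the Cauchy--Schwarz inequality, the $j$th derivative of $f$ in that direction is bounded by $\sigma^j$, where $\sigma:=2t^2/s=32k/s$. Let $M:=\lceil e^2\sigma\rceil$, and let $q$ be the Taylor polynomial of $f$ at the origin of degree $M-1$. On the unit ball,
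\[
|f-q|\leq\sigma^M/M!\leq e^{-M}\leq\eta.
\]
Thus $p:=(q+\eta)/(1+2\eta)$ is a test, with $p\geq1-7\eta$ on $E$ and $p\leq6\eta$ on $F$. Since $7\eta\leq e^{-k}$ and $\deg p\leq32e^2k/s\leq240k/s$, the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bertsimas} Bertsimas, D. and Popescu, I. (2005). Optimal inequalities in probability theory: A convex optimization approach. \emph{SIAM Journal on Optimization}, 15:780--804.
\bibitem{borda} Borda, B. and Cuenin, J.-C. (2025). Smoothing inequalities for transport metrics in compact spaces. Preprint.
\bibitem{burns} Burns, D., Levenberg, N., Ma'u, S. and R\'ev\'esz, Sz. (2007). Monge--Amp\`ere measures for convex bodies and Bernstein--Markov type inequalities. arXiv:0705.1095.
\bibitem{colzani} Colzani, L., Gigante, G. and Travaglini, G. (2011). Trigonometric approximation and a general form of the Erd\H{o}s--Tur\'an inequality. \emph{Transactions of the American Mathematical Society}, 363:1101--1123.
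\bibitem{dai} Dai, F. and Prymak, A. (2024). Optimal polynomial meshes exist on any multivariate convex domain. \emph{Foundations of Computational Mathematics}, 24:989--1018.
\bibitem{depascale} De Pascale, L., Nenna, L. and Pinheiro, I. (2026). Moment approximations in optimal transport: Geometric estimates and a semiclassical limit. arXiv:2611.24688.
\bibitem{dubiner} Dubiner, M. (1995). The theory of multi-dimensional polynomial approximation. \emph{Journal d'Analyse Math\'ematique}, 67:39--116.
\bibitem{fazekas} Fazekas, G. and Levenshtein, V.~I. (1995). On upper bounds for code distance and covering radius of designs in polynomial metric spaces. \emph{Journal of Combinatorial Theory, Series A}, 70:267--288.
\bibitem{graham} Graham, C. (2020). Irregularity of distribution in Wasserstein distance. \emph{Journal of Fourier Analysis and Applications}, 26:75.
\bibitem{huang} Huang, X. (2026). Polynomial spaces are locally Paley--Wiener: Spectral geometry and sampling redundancy. arXiv:2611.25844.
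\bibitem{karlin} Karlin, S. and Studden, W.~J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\bibitem{kong} Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Annals of Statistics}, 45:2218--2247.
\bibitem{kuhn} Kuhn, D., Shafiee, S. and Wiesemann, W. (2024). Distributionally robust optimization. arXiv:2411.02549.
\bibitem{laczkovich} Laczkovich, M. (1992). Uniformly spread discrete sets in $\R^d$. \emph{Journal of the London Mathematical Society}, 46:39--57.
\bibitem{lasserre} Lasserre, J.~B. (2002). Bounds on measures satisfying moment conditions. \emph{Annals of Applied Probability}, 12:1114--1137.
\bibitem{mallows} Mallows, C.~L. and Richter, D. (1969). Inequalities of Chebyshev type involving conditional expectations. \emph{Annals of Mathematical Statistics}, 40:1922--1932.
\bibitem{mt2000} Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. \emph{Constructive Approximation}, 16:37--71.
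\bibitem{mt2010} Mastroianni, G. and Totik, V. (2010). Uniform spacing of zeros of orthogonal polynomials. \emph{Constructive Approximation}, 32:181--192.
\bibitem{megow} Megow, N., Stein, C. and Verschae, J. (2026). Distributionally robust search: The power of information and the limits of moments. arXiv:2611.04559.
\bibitem{mhaskar} Mhaskar, H.~N., Narcowich, F.~J. and Ward, J.~D. (2001). Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Mathematics of Computation}, 70:1113--1130.
\bibitem{newman} Newman, D.~J. and Shapiro, H.~S. (1964). Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, pages 208--219. Birkh\"auser.
\bibitem{nguyen} Nguyen, V.~A., Zhang, F., Blanchet, J., Delage, E. and Ye, Y. (2020). Distributionally robust local non-parametric conditional estimation. \emph{Advances in Neural Information Processing Systems}, 33.
\bibitem{richter} Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVFM}, 3:147--162.
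\bibitem{schlosser} Schlosser, C., Tacchi, M. and Lazarev, A. (2024). Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
\bibitem{strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439.
\bibitem{eekelen} van Eekelen, W.~J.~E.~C. (2024). A generalized moment approach to sharp bounds for conditional expectations. arXiv:2401.00090.
\end{thebibliography}

\end{document}
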